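# FINE-GRAINED PARALLEL ILU FACTORIZATION AT THE RATE OF ASYNCHRONOUS TRIANGULAR SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a fine-grained asynchronous iteration for the incomplete factorization $A\approx LDV$, where $L$ and $V$ are unit triangular. In exact arithmetic it cannot break down, and it converges from any initial guess for every real matrix, sparsity pattern, and ordering for which the factorization exists. Suppose that a known number $K$ bounds the $\infty$-norms of the inverse comparison matrices of $L$ and $V^T$. Then $O(K\log(K/\varepsilon))$ sweeps reduce a bound on the initial error by the factor $\varepsilon$, whatever the size, signs, or definiteness of $A$. For small $\varepsilon$, this count is optimal among local methods up to a constant. Boundedness of $K$ is equivalent to size-independent convergence of asynchronous Jacobi solves with $L$ and $V^T$. The iteration updates all nonzeros in parallel, like the method of Chow and Patel, but it stores a convex polygon for each nonzero. The polygons have $O(\sqrt{cK})$ vertices when rows and columns have at most $c$ nonzeros. The original synchronous iteration can need $\Omega(n)$ sweeps with $K=49$. For triangle-free patterns, one extra number per pivot replaces the polygons.

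**Key words.** incomplete factorization, preconditioning, asynchronous iteration, global convergence

**AMS subject classifications.** 65F08, 65F50, 65Y05

## 1. Introduction.

An incomplete LU (ILU) preconditioner must first be computed and then applied, and the conventional algorithms for both tasks are sequential. Chow and Patel [6] proposed fixed-point sweeps for both: a nonlinear iteration for the factors and a Jacobi iteration for the triangular solves. In their experiments a few sweeps were enough. Their theory gives local convergence, and termination after as many sweeps as there are unknowns, and they warn that the factorization may fail to converge far from diagonal dominance. This leaves open which incomplete factorizations can be computed in a number of sweeps that does not grow with the matrix.

We show that this class contains every factorization for which asynchronous Jacobi solves with the lower factor and the transposed upper factor converge at a size-independent rate. Write the factorization as $LDV$, with $L$ unit lower triangular, $D$ diagonal, and $V$ unit upper triangular. For a unit triangular matrix $T$, let $\langle T\rangle=I-|T-I|$ be its comparison matrix. Our hypothesis is

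$$\|\langle L\rangle^{-1}\|_\infty\le K,\qquad \|\langle V\rangle^{-1}\|_1\le K. \tag{1.1}$$

Given $K$ and a bound $h$ on the initial error, $p$ asynchronous sweeps of the new algorithm determine every entry of $LD$ and $DV$ to within

$$8K^2h\,e^{-p/(6K)}$$

(Theorem 3.3). The initial error may be arbitrarily large. The matrix may be nonsymmetric or indefinite, it may have zeros on its diagonal, and the pattern and ordering are arbitrary. If the asynchronous solves converge with factor $\sigma$, the parameters can be chosen so that the factorization also converges with factor $\sigma$ (Theorem 5.2).

A new algorithm is needed because, even under (1.1), the original iteration can be attracted to wrong values and stay there for $\Omega(n)$ sweeps. We represent each unknown by the slope of a thin convex polygon and carry out elimination on polygons. The length of a polygon is then controlled by $V$ alone and its width by $L$ alone. The coefficients in both estimates are the *exact* multipliers, however poor the current iterate is. This is why convergence is global.

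The result is sharp in two respects (section 4). No local method has a better dependence on $K$. Also, the comparison matrices in (1.1) cannot be replaced by $L$ and $V$ themselves, even if the linearization of the original iteration is assumed to converge quickly.

Our results are theoretical and assume exact real arithmetic. For general patterns, a sweep costs more than a sweep of [6] by a factor that is independent of the matrix size but is not small. For triangle-free patterns, including zero-fill 5-point and 7-point stencils, we give a closed-form, globally convergent iteration with only a few extra operations per nonzero.

**Background and related work.** The method of [6] has been extended to threshold dropping [2], to computations with soft faults [7], and to block matrices [16], for which the convergence theory was also carried over. Damping is available in software [21]. We know of no earlier global, size-independent rate that is free of assumptions on the signs, symmetry, or diagonal dominance of $A$.

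Iterative triangular solves are studied in [1, 5, 8]. They often work, but not always: in [8], Jacobi solves failed on the ILU(0) factors of 21 of 91 test matrices. Thus (1.1) is a real restriction. The importance of the inverse factors for the stability of ILU has long been recognized [10, 3].

Several of our tools come from elsewhere. Iterating on convex piecewise linear functions in place of numbers is familiar from belief propagation [13]. Bounding an error by the product of a primal and a dual quantity is the principle of adjoint error analysis [14]. The number of vertices needed to approximate a convex body is classical [9]. The iteration for triangle-free patterns resembles the regularized cavity equations for non-Hermitian random matrices [19]. Its analysis is a form of Julia's lemma [15], and [11] uses hyperbolic geometry for related recursions. The delay argument in section 5 adapts that of Chazan and Miranker [4].

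## 2. Parallel ILU algorithm with polygons.

### 2.1. The equations.

Let $A$ be a real $n\times n$ matrix. Let $S$ be a sparsity pattern that contains the diagonal and has at most $c$ positions in each row and column. We say that the factorization *exists* if there are unit triangular $L$ and $V$, supported on $S$, and a nonsingular $D=\operatorname{diag}(d_i)$ such that $(LDV)_{ij}=a_{ij}$ for all $(i,j)\in S$.

We take as unknowns $x_{ij}=l_{ij}d_j$ for $i>j$ and $x_{ij}=d_iv_{ij}$ for $i\le j$. With

$$I_{ij}=\{k<\min(i,j):\ (i,k)\in S,\ (k,j)\in S\},$$

the equations become

$$x_{ij}=a_{ij}-\sum_{k\in I_{ij}}\frac{x_{ik}x_{kj}}{x_{kk}},\qquad (i,j)\in S. \tag{2.1}$$

They determine the factorization uniquely, with $d_k=x_{kk}$, $l_{ik}=x_{ik}/x_{kk}$, and $v_{kj}=x_{kj}/x_{kk}$. Throughout, $x_{ij}$, $L$, $D$, and $V$ denote exact values.

### 2.2. Elimination with polygons.

A *polygon* will mean a compact convex polygon $B$ in the $(t,s)$-plane with $B=-B$ and with the origin in its interior. Its *slope* $\operatorname{sl}(B)$ is $s/t$ at a vertex where $t$ is largest, with ties broken arbitrarily. A polygon represents a number $x$ well if it is long and thin along the line $s=xt$.

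Equation (2.1) is evaluated by repeating the step

$$x=x_1-x_3x_2/x_4. \tag{2.2}$$

This step subtracts from $(1,x_1,x_2)$ the multiple of $(0,x_3,x_4)$ that cancels the last component, leaving $(1,x,0)$. We do the same with sets.

DEFINITION 2.1. *Fix $0<\theta<1$. For polygons $B_1,\dots,B_4$, let*

$$
\begin{aligned}
C&=\{(t,s,s'):\ (t,s)\in B_1,\ (t,s')\in\theta^{-1}B_2\},\\
C'&=\{(0,s,s'):\ (\tau,s)\in B_3 \text{ and } (\tau,s')\in B_4\text{ for some }\tau\},
\end{aligned}
$$

*and define*

$$\operatorname{elim}(B_1,B_2,B_3,B_4)=\{(t,s):\ (t,s,0)\in\operatorname{conv}(C\cup C')\}.$$

This operation involves no division by an approximate pivot. It can increase the number of vertices, so we prune its result.

LEMMA 2.2. (a) *If $B_1,\dots,B_4$ have at most $m$ vertices, then $\operatorname{elim}(B_1,B_2,B_3,B_4)$ is a polygon with $O(m)$ vertices, computable in $O(m\log m)$ operations.*

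(b) *Let $0<\eta\le1$. From a polygon $B$ one can compute, in time linear in its number of vertices, a polygon $\operatorname{prune}(B)$ with $O(\eta^{-1/2})$ vertices such that*

$$\operatorname{prune}(B)\subseteq B\subseteq(1+\eta)\operatorname{prune}(B).$$

The proof is in Appendix A. We count arithmetic operations, comparisons, and square roots.

### 2.3. Initial guess and parameters.

Choose $h>0$, and define the parallelograms

$$\Pi(a,T)=\{(t,s):\ |t|\le T,\ |s-at|\le h\}.$$

Any real numbers $x^0_{ij}$ may serve as the initial guess. Natural choices are $x^0_{ij}=a_{ij}$ or the values from a previous time step. The guess enters our bounds only through

$$e_0=\max_{(i,j)\in S}|x^0_{ij}-x_{ij}|,\qquad E=(h+e_0)\max(1,e_0/h).$$

In particular, $E\le2h$ if $h\ge e_0$. The parameters $\theta$ and $\eta$ must satisfy

$$\gamma:=\theta(1+\eta)^c<1. \tag{2.3}$$

### 2.4. Algorithm and cost.

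**Algorithm 1: Polygon sweeps.**

```
 1  Set B_ij = Π(x⁰_ij, 1) and T_ij = 1 for all (i,j) ∈ S
 2  for sweep = 1, 2, ... do
 3      parallel for (i,j) ∈ S do
 4          T_ij = T_ij / θ
 5          B = Π(a_ij, T_ij)
 6          for k ∈ I_ij in increasing order do
 7              B = prune(elim(B, B_kj, B_ik, B_kk))
 8          end
 9          B_ij = B
10      end
11  end
12  Return sl(B_ij) for all (i,j) ∈ S
```

The updates may be asynchronous. Line 7 may read any previously stored version of each polygon, provided that the version is read whole. To measure progress, we assign *generation* $0$ to the initial polygons. The generation of a new version is one plus the least generation among the versions it reads and the version it replaces.

If sweeps are separated by barriers, all generations are at least $p$ after $p$ sweeps, for any number of threads and any order of updates. Without barriers, generations tend to infinity under the usual assumptions [12] that every entry is updated infinitely often and that outdated versions eventually cease to be read.

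By Lemma 2.2, every step is defined for every input. Each stored polygon has at most $m=O(\eta^{-1/2})$ vertices. Conventional ILU takes on the order of $W=|S|+\sum_{(i,j)\in S}|I_{ij}|$ operations. A sweep of Algorithm 1 takes $O(Wm\log m)$ operations, or time $O(cm\log m)$ with one processor per nonzero.

## 3. Convergence theory.

We measure a polygon $B$ against a real number $x$ by

$$\lambda(B,x)=\min\{\lambda>0:\ (1,x)\in\lambda B\},\qquad \omega(B,x)=\max_{(t,s)\in B}|s-xt|.$$

Thus $B$ extends along the line $s=xt$ as far as $t=1/\lambda$, and $\omega$ is its width about that line. A vertex with largest $t$ has $t\ge1/\lambda$ and $|s-xt|\le\omega$, so

$$|\operatorname{sl}(B)-x|\le\lambda(B,x)\,\omega(B,x). \tag{3.1}$$

Pruning multiplies $\lambda$ by at most $1+\eta$ and does not increase $\omega$.

### 3.1. One elimination step.

The following lemma holds for arbitrary polygons. They need not represent the numbers $x_r$ well.

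LEMMA 3.1. *Let $x_1,\dots,x_4$ be real with $x_4\ne0$, and let $x$ be given by (2.2). Put $l=x_3/x_4$ and $v=x_2/x_4$. Let $B=\operatorname{elim}(B_1,B_2,B_3,B_4)$, $\lambda_r=\lambda(B_r,x_r)$, and $\omega_r=\omega(B_r,x_r)$. Then*

$$\lambda(B,x)\le\max(\lambda_1,\theta\lambda_2)+|v|\max(\lambda_3,\lambda_4), \tag{3.2}$$

$$\omega(B,x)\le\max\big(\omega_1+\theta^{-1}|l|\,\omega_2,\ \ \omega_3+|l|\,\omega_4\big). \tag{3.3}$$

*Proof.* Let $\mu=\max(\lambda_1,\theta\lambda_2)$ and $\mu'=\max(\lambda_3,\lambda_4)$. Then $(1,x_1,x_2)\in\mu C$ and $(0,x_3,x_4)\in\mu'C'$. Since $C'=-C'$,

$$(1,x,0)=(1,x_1,x_2)-v\,(0,x_3,x_4)\in(\mu+|v|\mu')\operatorname{conv}(C\cup C').$$

This proves (3.2).

For (3.3), consider the linear function $\phi(t,s,s')=s-ls'-xt$. Because $x=x_1-lx_2$, on $C$ we have

$$|\phi|=|(s-x_1t)-l(s'-x_2t)|\le\omega_1+\theta^{-1}|l|\,\omega_2.$$

Because $x_3=lx_4$, on $C'$ we have, with $\tau$ as in Definition 2.1,

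$$|\phi|=|(s-x_3\tau)-l(s'-x_4\tau)|\le\omega_3+|l|\,\omega_4.$$

The larger of these bounds holds on $\operatorname{conv}(C\cup C')$, and $\phi(t,s,0)=s-xt$. ∎

### 3.2. Global convergence.

Let $N_L=|L-I|$ and $N_V=|V-I|$, and let $\mathbf 1$ be the vector of ones. Define

$$\alpha=(I-\theta^{-1}N_L)^{-1}\mathbf 1,\qquad \beta=(I-\theta^{-1}N_V^T)^{-1}\mathbf 1.$$

Both inverses exist and are nonnegative because $N_L$ and $N_V$ are nonnegative and strictly triangular.

THEOREM 3.2. *Suppose that the factorization exists and that (2.3) holds. For every initial guess and every asynchronous execution of Algorithm 1, each version of $B_{ij}$ of generation at least $p$ satisfies*

$$|\operatorname{sl}(B_{ij})-x_{ij}|\le E\,\alpha_i\beta_j\,\gamma^p.$$

*Proof.* For $k\le i$ and $k\le j$, respectively, define

$$\alpha_i(k)=1+\theta^{-1}\sum_{r<k}|l_{ir}|\alpha_r,\qquad \beta_j(k)=1+\theta^{-1}\sum_{r<k}|v_{rj}|\beta_r.$$

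These quantities are at least one and are nondecreasing in $k$. Also, $\alpha_i(i)=\alpha_i$ and $\beta_j(j)=\beta_j$. Put $\Lambda=\max(1,e_0/h)$ and $\Omega=h+e_0$. We claim that every version of $B_{ij}$ of generation $g$ satisfies

$$\lambda(B_{ij},x_{ij})\le\Lambda\gamma^g\beta_j(\min(i,j)),\qquad \omega(B_{ij},x_{ij})\le\Omega\,\alpha_i(\min(i,j)). \tag{3.4}$$

The theorem follows from (3.4) and (3.1), since $\Lambda\Omega=E$.

We use induction on the order in which versions are stored. An initial polygon has $\lambda=\max(1,|x_{ij}-x^0_{ij}|/h)\le\Lambda$ and $\omega=h+|x_{ij}-x^0_{ij}|\le\Omega$.

Consider an update of $(i,j)$ that produces generation $g\ge1$, and put $Z=\Lambda\gamma^{g-1}$. Every version that it reads has generation at least $g-1$. For $k\in I_{ij}$, the induction hypothesis therefore gives

$$
\begin{aligned}
\lambda(B_{kj},x_{kj})&\le Z\beta_j(k), &\quad \omega(B_{kj},x_{kj})&\le\Omega\alpha_k,\\
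\lambda(B_{ik},x_{ik})&\le Z\beta_k, & \omega(B_{ik},x_{ik})&\le\Omega\alpha_i(k),\\
\lambda(B_{kk},x_{kk})&\le Z\beta_k, & \omega(B_{kk},x_{kk})&\le\Omega\alpha_k.
\end{aligned} \tag{3.5}
$$

For $1\le k\le\min(i,j)$, let $y_k$ be the right-hand side of (2.1) with the sum restricted to indices less than $k$. Let $q_k$ be the number of terms in this restricted sum, and let $B^{(k)}$ be the working polygon after those terms have been processed. We show by induction on $k$ that

$$\lambda(B^{(k)},y_k)\le(1+\eta)^{q_k}\theta Z\beta_j(k),\qquad \omega(B^{(k)},y_k)\le\Omega\alpha_i(k). \tag{3.6}$$

Counting the present update, the entry has been updated at least $g$ times. The parallelogram in line 5 therefore has $\lambda=1/T_{ij}\le\theta^g\le\theta Z$ and $\omega=h\le\Omega$, measured against $y_1=a_{ij}$. This is (3.6) for $k=1$.

If $k\notin I_{ij}$, the step from $k$ to $k+1$ follows from monotonicity. If $k\in I_{ij}$, apply Lemma 3.1 to $(x_1,x_2,x_3,x_4)=(y_k,x_{kj},x_{ik},x_{kk})$. Then $x=y_{k+1}$, $l=l_{ik}$, and $v=v_{kj}$. By (3.5) and (3.6), the polygon before pruning satisfies

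$$
\begin{aligned}
\lambda&\le(1+\eta)^{q_k}\theta Z\beta_j(k)+|v_{kj}|Z\beta_k\le(1+\eta)^{q_k}\theta Z\beta_j(k+1),\\
\omega&\le\Omega\alpha_i(k)+\theta^{-1}|l_{ik}|\,\Omega\alpha_k=\Omega\alpha_i(k+1).
\end{aligned}
$$

Pruning adds one factor $1+\eta$ to the first bound, which proves (3.6) for $k+1$.

At $k=\min(i,j)$ we have $y_k=x_{ij}$ and $(1+\eta)^{q_k}\theta Z\le\gamma Z=\Lambda\gamma^g$. This proves (3.4). ∎

Thus the algorithm converges whenever the factorization exists. Hypothesis (1.1) makes the bound independent of $n$.

THEOREM 3.3. *Suppose that the factorization exists and satisfies (1.1). Choose*

$$\theta=\frac{2K}{2K+1},\qquad \eta=\frac1{6cK}.$$

*Then all stored polygons have $O(\sqrt{cK})$ vertices. For every initial guess and every asynchronous execution, each version of generation at least $p$ satisfies*

$$|\operatorname{sl}(B_{ij})-x_{ij}|\le4K^2E\,e^{-p/(6K)}.$$

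*Proof.* Since $K\ge1$, we have $\theta\le e^{-1/(2K+1)}\le e^{-1/(3K)}$. Also, $(1+\eta)^c\le e^{1/(6K)}$. Hence $\gamma\le e^{-1/(6K)}$.

Let $w=\langle L\rangle^{-1}\mathbf 1$. Then $w\le K\mathbf 1$ and $N_Lw=w-\mathbf 1$, so

$$(I-\theta^{-1}N_L)w=\mathbf 1-\frac{w-\mathbf 1}{2K}\ge\tfrac12\mathbf 1.$$

Multiplication by the nonnegative inverse gives $\alpha\le2w\le2K\mathbf 1$. The same argument applied to $V^T$ gives $\beta\le2K\mathbf 1$. Now use Theorem 3.2 and Lemma 2.2. ∎

For fixed $c$ and $K$, an error of $\varepsilon E$ is therefore reached in parallel time $O(\log(1/\varepsilon))$ with $O(n\log(1/\varepsilon))$ operations.

Hypothesis (1.1) does not involve $D$. For example, take any $L$ and $V$ supported on $S$ such that the row sums of $N_L$ and the column sums of $N_V$ are at most $1-1/K$. The theorem then applies to every matrix that agrees on $S$ with $LDV$, for any nonsingular diagonal $D$.

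The theorem also covers H-matrices. If $A$ is a nonsingular H-matrix with unit diagonal, its multipliers are dominated in absolute value by those of its comparison matrix $\langle A\rangle=I-|A-I|$ [20]. The incomplete factorization of $\langle A\rangle$ is a regular splitting with pivots in $(0,1]$ [17]. Hence $\langle L\rangle^{-1}$ and $\langle V\rangle^{-1}$ are bounded entrywise by $\langle A\rangle^{-1}$.

### 3.3. Quality of the preconditioner.

In the symmetric positive definite (SPD) case, the entrywise estimate bounds the number of sweeps needed for an effective preconditioner. Let $\kappa$ denote the ratio of the extreme eigenvalues.

COROLLARY 3.4. *Let $A$ be SPD with unit diagonal, and let $S$ be symmetric. Suppose that the factorization $M=LDL^T$ exists, that all $d_i\ge\delta>0$, and that $\|\langle L\rangle^{-1}\|_\infty\le K$. Run Algorithm 1 with the parameters of Theorem 3.3, $x^0_{ij}=a_{ij}$, and $h=1$, until all generations are at least*

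$$6K\ln\big(80\,cK^2\|L^{-1}\|_2/\delta\big).$$

*Let $\hat U$ be the upper triangular part of the output and $\hat D$ its diagonal. Then $\hat M=\hat U^T\hat D^{-1}\hat U$ is SPD, and $\kappa(\hat M^{-1}A)\le2\kappa(M^{-1}A)$.*

*Proof.* Since $\sum_kl_{ik}^2d_k=1$, the Cauchy–Schwarz inequality gives $e_0\le1$, so $E\le2$. By Theorem 3.3, each output entry has error at most $\delta/(10c\|L^{-1}\|_2)$. With $U=DL^T$, it follows that

$$F=D^{-1/2}(\hat U-U)L^{-T}D^{-1/2}$$

has $\|F\|_2\le1/10$, and that $|\hat d_i/d_i-1|\le1/10$.

The Cholesky factors $R=D^{-1/2}U$ and $\hat R=\hat D^{-1/2}\hat U$ satisfy $\hat RR^{-1}=\hat D^{-1/2}D^{1/2}(I+F)$. The squared 2-norm condition number of this matrix is at most $(11/9)^3<2$. This number bounds $\kappa(\hat M^{-1}A)/\kappa(M^{-1}A)$. ∎

### 3.4. Triangle-free patterns.

Suppose that $I_{ij}$ is empty for every off-diagonal $(i,j)\in S$. This holds in every ordering if the undirected graph of $S$ has no triangles. Only the pivots are then unknown, and they satisfy

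$$d_i=a_{ii}-\sum_{k\in I_{ii}}\frac{b_{ik}}{d_k},\qquad b_{ik}=a_{ik}a_{ki}. \tag{3.7}$$

The same recursion defines the variant of ILU that updates only the diagonal, on any pattern. At the solution, the Jacobian of its right-hand side has entries $J_{ik}=b_{ik}/d_k^2=l_{ik}v_{ki}$ for $k\in I_{ii}$.

Here two numbers $(y_i,z_i)$ per pivot suffice. Start from $y_i=x^0_{ii}$ and $z_i=h$, and update each pair by

$$y_i\leftarrow a_{ii}-\sum_{k\in I_{ii}}\frac{b_{ik}\,y_k}{y_k^2+z_k^2},\qquad z_i\leftarrow\sum_{k\in I_{ii}}\frac{|b_{ik}|\,z_k}{y_k^2+z_k^2}. \tag{3.8}$$

Both sums use the same version of each pair. For symmetric $A$, this is the fixed-point iteration for (3.7) started from a complex initial guess.

THEOREM 3.5. *Suppose that (3.7) has a solution with all $d_i\neq0$. Then no denominator in (3.8) vanishes. If $w\ge\mathbf 1$ and $|J|w\le\rho w$ with $\rho\le1$, then in any asynchronous execution each version of generation at least $p$ satisfies*

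$$|y_i-d_i|\le\tfrac12\,(h+e_0^2/h)\,w_i\,\rho^p.$$

*Proof.* Call a pair $(y_k,z_k)$ *admissible* if $z_k>0$ or $(y_k,z_k)=(d_k,0)$. Put

$$H_k=\frac{(y_k-d_k)^2+z_k^2}{z_k}$$

in the first case and $H_k=0$ in the second. An admissible pair has $r_k=y_k^2+z_k^2>0$ and $|y_k-d_k|\le H_k/2$. The initial pairs are admissible, with $H_k\le h+e_0^2/h$.

Suppose that an update of $i$ reads admissible pairs. Set

$$u_k=b_{ik}\Big(\frac1{d_k}-\frac{y_k}{r_k}\Big),\qquad \zeta_k=\frac{|b_{ik}|z_k}{r_k}.$$

The new pair satisfies $(y_i-d_i,z_i)=\sum_k(u_k,\zeta_k)$. Expanding the squares gives

$$u_k^2+\zeta_k^2=\frac{b_{ik}^2\big((y_k-d_k)^2+z_k^2\big)}{d_k^2\,r_k}=\zeta_k\,|J_{ik}|\,H_k.$$

The triangle and Cauchy–Schwarz inequalities now give

$$(y_i-d_i)^2+z_i^2\le z_i\sum_k|J_{ik}|H_k.$$

Thus the new pair is admissible, and $H_i\le\sum_k|J_{ik}|H_k$. By induction, a version of generation $g$ has $H_i\le(h+e_0^2/h)w_i\rho^g$. ∎

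One may always take $w=(I-|J|)^{-1}\mathbf 1$ and $\rho=1-1/\|w\|_\infty$. By Theorem 5.1 below, boundedness of this $w$ is equivalent to size-independent asynchronous convergence of the *linearized* iteration for (3.7). Iteration (3.8) thus turns this local property into a global one.

Under (1.1), one may also take the entrywise product of $\langle L\rangle^{-1}\mathbf 1$ and $\langle V\rangle^{-T}\mathbf 1$ as $w$. This gives $w_i\le K^2$ and $\rho=(1-1/K)^2$. The iteration itself needs no knowledge of $K$.

## 4. Examples and lower bounds.

Fix a pattern $S$. Call a method *$p$-local* if its output at $(i,j)$ depends only on entries of $A$ whose row and column indices lie within distance $p$ of $\{i,j\}$ in the undirected graph of $S$. We place no limit on its arithmetic or storage. With fixed parameters and $x^0_{ij}=a_{ij}$, $p$ synchronous sweeps of Algorithm 1 are $p$-local.

### 4.1. Dependence on the stability constant.

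THEOREM 4.1. *Let $K\ge2$ and $p\ge0$. There are two SPD tridiagonal matrices, satisfying (1.1) and $|x_{ij}-a_{ij}|\le1$, such that every $p$-local method has error at least $e^{-4(p+1)/K}/(3K)$ on one of them.*

*Proof.* Let $n=p+2$ and $q=1-1/K$. Take off-diagonal entries $-q$ and diagonal $(\xi,1+q^2,\dots,1+q^2)$, where $\xi\in\{1,2\}$. For $\xi=1$, all pivots equal one. For $\xi=2$, they equal $1+\epsilon_i$, where $\epsilon_1=1$ and $\epsilon_{i+1}=q^2\epsilon_i/(1+\epsilon_i)$. All pivots are at least one, so the multipliers are at most $q$ in absolute value and the stated hypotheses hold.

Taking reciprocals in the recursion and summing gives

$$\frac{q^{2(n-1)}}{\epsilon_n}=1+\sum_{i=0}^{n-2}q^{2i}\le1+K\le\frac{3K}2.$$

A $p$-local method returns the same last pivot for both matrices, so one of its errors is at least $\epsilon_n/2$. Finally, $q\ge e^{-2/K}$. ∎

For an error $\varepsilon\le(3K)^{-2}$, a local method therefore needs $p\ge\frac K8\ln(1/\varepsilon)-1$. On the same class of matrices, Theorem 3.3 with $h=1$ shows that $\lceil12K\ln(1/\varepsilon)\rceil$ sweeps suffice.

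### 4.2. A problem with two attracting states.

The next example shows why the original iteration must be changed and why absolute values appear in (1.1). Let $G$ denote the fixed-point map of [6]. Its unknowns are the entries of $L$ and $U=DV$, and it is given by

$$l_{ij}\leftarrow\Big(a_{ij}-\sum_{k\in I_{ij}}l_{ik}u_{kj}\Big)\Big/u_{jj}\quad(i>j),\qquad u_{ij}\leftarrow a_{ij}-\sum_{k\in I_{ij}}l_{ik}u_{kj}\quad(i\le j).$$

When the diagonal scaling used in [6] is undone, its standard initial guess is $l_{ij}=a_{ij}/a_{jj}$ and $u_{ij}=a_{ij}$.

THEOREM 4.2. *For every $N\ge1$ there are matrices $A(2)$ and $A(5)$ of order $6N+1$ with positive diagonals and a common nonzero pattern $S$. Their entries, their incomplete factors, and the number $c$ are bounded independently of $N$, and the following statements hold.*

(a) *The factorization of $A(2)$ satisfies (1.1) with $K=49$. Yet the synchronous iteration of $G$ from the standard initial guess has error at least $3$ in the last pivot after $5q+1$ sweeps, for every $0\le q<N$.*

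(b) *For both matrices, $(L-I)^4=(V-I)^4=0$. The Jacobian of $G$ at the solution satisfies $\big\||G'|^p\big\|_\infty\le C_0\,2^{-p/5}$ for all $p$, with an absolute constant $C_0$. Yet every $p$-local method with $p<2N$ has error at least $3/2$ on one of the two matrices.*

The construction and proof are in Appendix B. In part (b), the inverse factors are bounded and *synchronous* Jacobi solves are exact after four steps. The linearized factorization iteration also converges quickly. Even together, these properties do not allow any local method to compute the factors in a bounded number of sweeps. In particular, the passage from local to global convergence in section 3.4 does not extend to all patterns.

## 5. Asynchronous triangular solves.

We now relate (1.1) to the application of the preconditioner. Let $T$ be unit triangular. The Jacobi iteration for $Ty=b$ with delays at most three is

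$$y^{(0)}=0,\qquad y_i^{(p)}=b_i-\sum_{k\ne i}t_{ik}\,y_k^{(p-\Delta)}, \tag{5.1}$$

where the integer $\Delta=\Delta(i,k,p)$ lies between $1$ and $\min(3,p)$. For $0<\sigma<1$, we say that $T$ is *$(\Gamma,\sigma)$-solvable* if

$$\|y^{(p)}-T^{-1}b\|_\infty\le\Gamma\sigma^p\|b\|_\infty$$

for all $b$, all $p\ge0$, and all choices of delays.

THEOREM 5.1. *Let $T$ be unit triangular, and put $N_T=|T-I|$.*

(a) *If $\|\langle T\rangle^{-1}\|_\infty\le K$ with $K>1$, then $T$ is $\big(K,(1-1/K)^{1/3}\big)$-solvable.*

(b) *If $T$ is $(\Gamma,\sigma)$-solvable, then $\|N_T^q\|_\infty\le\Gamma(1+\sigma)\sigma^{2q}$ for all $q\ge0$. Consequently, $\|\langle T\rangle^{-1}\|_\infty\le\Gamma/(1-\sigma)$.*

*Proof.* For (a), let $w=\langle T\rangle^{-1}\mathbf 1$ and $\rho=1-1/K$. Then $|T^{-1}b|\le\|b\|_\infty w$ and $N_Tw=w-\mathbf 1\le\rho w$. Induction in (5.1) bounds the error vector at step $p$ by $\rho^{p/3}\|b\|_\infty w$.

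For (b), take $b=\mathbf 1$. We choose the delays so that

$$|y^{(2q+1)}-y^{(2q)}|=N_T^q\mathbf 1 \tag{5.2}$$

for every $q$. This holds for $q=0$. Suppose that it holds for $q$. At steps $2q+2$ and $2q+3$, both $y_k^{(2q)}$ and $y_k^{(2q+1)}$ may be read. In computing component $i$, read the one that maximizes $t_{ik}y_k$ at step $2q+2$ and the one that minimizes it at step $2q+3$. The two results differ by $\sum_{k\ne i}|t_{ik}|(N_T^q\mathbf 1)_k$, which proves (5.2) for $q+1$.

By solvability, the left-hand side of (5.2) has norm at most $\Gamma(\sigma^{2q}+\sigma^{2q+1})$. Summing over $q$ gives the bound on $\langle T\rangle^{-1}$. ∎

For a family of matrices, (1.1) therefore holds with a uniform $K$ if and only if the asynchronous solves with $L$ and $V^T$ converge with uniform constants. The convergence factor of the solves also carries over to the factorization.

THEOREM 5.2. *Suppose that the factorization exists and that $L$ and $V^T$ are $(\Gamma,\sigma)$-solvable. Run Algorithm 1 with $\theta=\sigma^{3/2}$ and $\eta=(1-\sigma)/(2c)$. For every initial guess and every asynchronous execution, each version of generation at least $p$ satisfies*

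$$|\operatorname{sl}(B_{ij})-x_{ij}|\le\frac{16\,\Gamma^2E}{(1-\sigma)^2}\,\sigma^p.$$

*If $V$, rather than $V^T$, is assumed to be $(\Gamma,\sigma)$-solvable, the bound holds with an additional factor $n$.*

*Proof.* We have $(1+\eta)^c\le e^{(1-\sigma)/2}\le\sigma^{-1/2}$, so $\gamma\le\sigma$. By Theorem 5.1(b),

$$\|(I-\theta^{-1}N_L)^{-1}\|_\infty\le\sum_{q\ge0}2\Gamma\sigma^{q/2}\le\frac{4\Gamma}{1-\sigma}.$$

This bounds each $\alpha_i$. If $V^T$ is solvable, the same estimate bounds each $\beta_j$. If $V$ is solvable, it bounds the row sums of $(I-\theta^{-1}N_V)^{-1}$, so the column sums $\beta_j$ are at most $4n\Gamma/(1-\sigma)$. Apply Theorem 3.2. ∎

The additional factor $n$ costs $O((1-\sigma)^{-1}\log n)$ sweeps. For symmetric $A$ and $S$ we have $V^T=L$, so only the solve with $L$ needs to be considered.

## 6. Conclusions and future work.

If an incomplete factorization exists and asynchronous Jacobi solves with $L$ and $V^T$ converge at a size-independent rate, then the factorization can be computed by fine-grained asynchronous sweeps at the same rate. This holds in exact arithmetic, from any initial guess, with no further assumption on the matrix, pattern, or ordering. The original iteration does not have this property, and no local method has it if only synchronous solves are assumed to converge.

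We have not analyzed rounding errors or tested an implementation. Iteration (3.8) needs only a small change to existing codes, whereas the practical value of Algorithm 1 will depend on how few vertices are needed. It remains open whether a fixed number of values per nonzero suffices for general patterns, and whether the analysis extends to patterns that change during the iteration.

## Appendix A. Proof of Lemma 2.2.

(a) The section of $C$ at a fixed $t$ is a product of two intervals. Their endpoints are piecewise linear in $t$, with $O(m)$ breakpoints. Thus $C$ is the convex hull of $O(m)$ points, which are found by merging the two vertex lists. The same is true of the set of triples $(\tau,s,s')$ that projects onto $C'$.

The convex hull of $O(m)$ points in $\mathbb R^3$ has $O(m)$ edges and can be computed in $O(m\log m)$ operations [18]. Its section by the plane $s'=0$ therefore has $O(m)$ vertices and is found within the same bound. The hull is centrally symmetric, and it contains a neighborhood of the origin because $C$ does. Hence the section is a polygon.

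(b) Change coordinates linearly so that a vertex with largest $t$ becomes $(1,0)$ and the boundary point on the positive $s$-axis becomes $(0,1)$. Then $B$ contains the disk of radius $1/\sqrt2$ about the origin. If $(t,s)\in B$, then $|t|\le1$ and $(0,s)=(t,s)-t(1,0)\in2B$, so $|s|\le2$. The perimeter of $B$ is therefore at most $12$.

List the vertices along half of the boundary as $P_0=(1,0),P_1,\dots,P_\nu=(-1,0)$. Let $\ell_r$ and $u_r$ be the length and unit direction of the edge from $P_{r-1}$ to $P_r$, and put $u_0=u_1$. Define

$$\varphi_0=0,\qquad \varphi_r=\varphi_{r-1}+\ell_r+\|u_r-u_{r-1}\|_2.$$

Then $\varphi_\nu\le6+\pi<10$. Put $\delta=\sqrt{\eta/3}$. Scan the vertices in order, starting a new group whenever $\varphi_r$ exceeds its value at the start of the current group by at least $\delta$. Keep the first and last vertex of each group, together with their negatives. Their convex hull $\tilde B\subseteq B$ has at most $4(10/\delta+1)$ vertices.

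Consider a group $P_a,\dots,P_b$ with $a<b$. Its edges have total length less than $\delta$, and their directions differ pairwise by less than $\delta$. Let $\bar u$ be the length-weighted mean of these directions. Each vertex $P_r$ of the group lies within distance $\delta^2$ of

$$P_a+(\ell_{a+1}+\dots+\ell_r)\,\bar u,$$

which is a point of the segment $P_aP_b$. It follows that $B\subseteq\tilde B+\sqrt2\,\delta^2B$.

Comparing support functions gives $(1-\sqrt2\,\delta^2)B\subseteq\tilde B$. Since $1-\sqrt2\,\delta^2\ge1-\eta/2\ge(1+\eta)^{-1}$, we may take $\operatorname{prune}(B)=\tilde B$, expressed in the original coordinates. ∎

## Appendix B. Proof of Theorem 4.2.

The first index of $A(\xi)$ is called $j_0$, and its diagonal entry is $\xi$. It is followed by $N$ cells. Cell $r$ consists of six new indices, in the order $i_1,i_2,i_3,i_4,k,j_r$. Writing $j=j_{r-1}$ and $j'=j_r$, the nonzeros of the cell are

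$$
\begin{aligned}
&a_{i_qi_q}=1,\quad a_{i_qj}=a_{ji_q}=(-1)^q &&(q=1,2,3,4),\\
&a_{ki_q}=4,\quad a_{i_qj'}=\tfrac14 &&(q=1,2),\\
&a_{j'i_q}=\tfrac14,\quad a_{i_qk}=-4 &&(q=3,4),\\
&a_{kk}=\tfrac34,\quad a_{kj'}=4,\quad a_{j'k}=-4,\quad a_{j'j'}=2.
\end{aligned}
$$

The only nonempty index sets in (2.1) are

$$I_{i_qi_q}=\{j\},\quad I_{kj'}=\{i_1,i_2\},\quad I_{j'k}=\{i_3,i_4\},\quad I_{j'j'}=\{k\}.$$

If $d_j=x$, then $d_{i_q}=1-1/x$ and $x_{kj'}=-x_{j'k}=2(x-2)/(x-1)$. Hence $d_{j'}=f(x)$, where

$$f(x)=2+\frac{16}3\Big(\frac{x-2}{x-1}\Big)^2.$$

We have $f(2)=2$ and $f(5)=5$, with $f'(2)=0$ and $f'(5)=1/2$. For $\xi\in\{2,5\}$, the factorization therefore exists, is the same in every cell, and has $d_{j_r}=\xi$ for all $r$.

*Proof of* (a). For $\xi=2$, the nonzero multipliers in $L$ satisfy $|l_{i_qj}|=1/2$ for all $q$, $l_{ki_q}=8$ for $q=1,2$, and $l_{j'i_q}=1/2$ for $q=3,4$. Let $w=\langle L\rangle^{-1}\mathbf 1$, so that $w=\mathbf 1+N_Lw$ and $w_{j_0}=1$. If $w_j\le4$, then $w_{i_q}\le3$, $w_k\le49$, and $w_{j'}\le4$. The same calculation applies to $V^T$, with the pairs $\{i_1,i_2\}$ and $\{i_3,i_4\}$ interchanged. Thus (1.1) holds with $K=49$.

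In the synchronous iteration of $G$, the unknowns $u_{ji_q}$, $u_{i_qj'}$, $u_{i_qk}$, and $u_{kk}$ never change. The others depend on one another along the five-step chain

$$u_{jj}\to l_{i_qj}\to u_{i_qi_q}\to\{l_{ki_q},\,l_{j'i_q}\}\to\{u_{kj'},\,l_{j'k}\}\to u_{j'j'}. \tag{B.1}$$

At every sweep, $l_{j'k}=-\frac43u_{kj'}$. Hence $u_{j'j'}\ge2$ and $u_{i_qi_q}\ge1/2$, so the iteration is defined. Composing the steps in (B.1) gives

$$u_{j'j'}^{(p+5)}=f\big(u_{jj}^{(p)}\big).$$

After one sweep, $u_{j_rj_r}=2+\frac43\cdot4^2=\frac{70}3$ for all $r\ge1$. Since $f$ is increasing on $[2,\infty)$, it maps $[5,\infty)$ into itself. The last pivot is therefore at least $5$ after $5q+1$ sweeps whenever $q<N$. Its exact value is $2$. ∎

*Proof of* (b). An entry of $(L-I)^4$ is a sum, over paths of four edges, of products of multipliers. The possible edges are

$$j'\to k,\qquad j'\to i_3,\,i_4,\qquad k\to i_1,\,i_2,\qquad i_q\to j.$$

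Every path of four edges has some $i_q$ as an interior vertex. Replace the first such vertex by its partner under $i_1\leftrightarrow i_2$, $i_3\leftrightarrow i_4$. This preserves the weight of the incoming edge and reverses the sign of the outgoing edge. The paths thus cancel in pairs, and $(L-I)^4=0$. The same argument applies to $V^T$.

An entry of $|G'|^p$ is a sum of absolute weights of dependency paths of length $p$. Such a path passes from one cell to the next only through a pivot $u_{jj}$. By (B.1), exactly four paths cross a cell, each of length five. Differentiation shows that each has weight

$$\frac{4\,x_{kj'}}{3\,d_j^2\,d_{i_q}^2}=\frac{f'(\xi)}4.$$

Their absolute weights therefore sum to at most $1/2$. A path of length $p$ crosses at least $p/5-2$ complete cells. Its remaining initial and final pieces contribute a factor bounded independently of $N$. This proves the bound on $|G'|^p$.

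Finally, $A(2)$ and $A(5)$ differ only at $(j_0,j_0)$, and the distance from $j_0$ to $j_N$ is $2N$. A $p$-local method with $p<2N$ returns the same last pivot for both matrices, whereas the exact values are $2$ and $5$. ∎
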